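# Cross-validated estimation of regression functions by Lipschitz continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lipschitz least squares estimate of Beliakov and Kohler with its Lipschitz constant chosen by leave-one-out cross-validation. The predictor may have any distribution on a separable metric space. If the metric is bounded, the cross-validated estimate is universally consistent. If the conditional density of the response satisfies a lower bound, as it does for heteroscedastic normal errors, the $L_2$ error is at most $1+\epsilon$ times that of the best Lipschitz constant for the given sample, plus a remainder of order $(\log n/n)^{2/3}$. The constants do not depend on the dimension, the design or the smoothness of the regression function.

This inequality follows from a general theorem on nonlinear estimates which are nonexpansive in the responses. In that theorem the remainder is optimal, including its logarithmic factor. For the Lipschitz estimate itself it cannot be of smaller order than $n^{-4/5}$.

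**Key words:** Cross-validation, Lipschitz approximation, nonparametric regression, oracle inequality, universal consistency.

**AMS Classification:** 62G05, 62G08, 62G20.

# 1 Introduction

The subject of this paper is the data-dependent choice of the parameter of a least squares regression estimate. Beliakov and Kohler (2005) minimize the empirical $L_2$ risk over bounded functions with Lipschitz constant at most $M$. Their aim is an estimate which can be analyzed in the same form in which it is computed. Much depends on $M$: the estimate is constant for $M=0$ and approaches a nearest neighbor rule as $M\to\infty$.

They propose two ways of choosing $M$. Splitting the sample is covered by standard results. For leave-one-out cross-validation they give no guarantee. Gottlieb, Kontorovich and Krauthgamer (2017) later studied Lipschitz regression in doubling metric spaces, and Wang (2026) determined the worst-case risk on $[0,1]^d$ for a prescribed constant. We know of no result on the cross-validated estimate.

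General oracle inequalities for cross-validation need large validation sets (van der Vaart, Dudoit and van der Laan (2006)). For leave-one-out, the classical optimality results concern estimates which are linear in the responses, see Härdle and Marron (1985), Li (1987) and Chapter 8 of Györfi et al. (2002). For nearest neighbor estimates with arbitrary fixed design in $\mathbb R^d$, Azadkia (2019) obtained a remainder of order $(\log n/n)^{1/2}$. There are also results for penalized linear models under assumptions on the design, e.g., Homrighausen and McDonald (2014) and Bellec (2026).

For other nonlinear estimates the main tool is stability. Stability on average gives second moment bounds for one fixed estimate (Rogers and Wagner (1978), Devroye and Wagner (1979)). Exponential bounds are available under uniform stability (Bousquet and Elisseeff (2002)), or under gradient bounds and a logarithmic Sobolev inequality for the data (Avelin and Viitasaari (2022)). The Lipschitz estimate is not uniformly stable, since for large $M$ one observation can change a prediction by a constant. Moreover, a sharp comparison of different values of $M$ requires bounds relative to the $L_2$ error, and these must hold for all $M$ at once.

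In this paper we obtain such bounds from two elementary properties of the estimate. Changing all responses by at most $\delta$ changes each prediction by at most $\delta$. And at any given point, deleting an observation has the same effect as changing its response. Under a condition on the noise, these properties yield an oracle inequality with leading constant arbitrarily close to one and remainder $(\log n/n)^{2/3}$. No entropy bound for the function class is used. A separate argument, based on the signs of the residuals, gives universal consistency without the condition on the noise.

The main results are stated in Section 2. Section 3 derives the properties of the estimate that we need, and Section 4 treats monotone estimates. Section 5 contains the proofs of the theorems.

# 2 Definition and theoretical analysis of the estimate

Let $(\mathcal X,\rho)$ be a separable metric space. Let $(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\ge1$, be independent and identically distributed in $\mathcal X\times\mathbb R$, with $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. Set $\mathcal D_n=(Z_1,\dots,Z_n)$, where $n\ge3$. For a data set $D$, let $D^i$ be $D$ without its $i$-th observation. Truncation at $\pm\beta$ is denoted by $T_\beta$.

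Fix $\beta>0$. For $D=((x_1,y_1),\dots,(x_k,y_k))$ and $M\ge0$ put

$$\mathcal P_M=\{t\in\mathbb R^k:\ t_i-t_j\le M\rho(x_i,x_j)\ \text{for all } i,j\}.$$

The fitted values are

$$t=\arg\min\Big\{\sum_{i=1}^k(s_i-y_i)^2:\ s\in\mathcal P_M\cap[-\beta,\beta]^k\Big\},\tag{1}$$

and the estimate is their central interpolant $f_{D,M}=\mathcal I_M[t]$, where

$$\mathcal I_M[t](x)=\frac12\min_i\big(t_i+M\rho(x,x_i)\big)+\frac12\max_i\big(t_i-M\rho(x_i,x)\big).\tag{2}$$

Its $L_2$ error and the cross-validation criterion are

$$L_n(M)=\int|f_{\mathcal D_n,M}-m|^2d\mu,\qquad CV_n(M)=\frac1n\sum_{i=1}^n|f_{\mathcal D_n^i,M}(X_i)-Y_i|^2 .$$

Let $\mathcal M_n$ be any nonempty closed subset of $\{0\}\cup[e^{-\ell_n},e^{\ell_n}]$, where $1\le\ell_n\le2n^{1/4}$. One may take, e.g., $\mathcal M_n=[1/n,n]$. Let $\hat M_n$ be the smallest minimizer of $CV_n$ on $\mathcal M_n$, and set $m_n=f_{\mathcal D_n,\hat M_n}$. In $\mathbb R^d$ this is the estimate of Section 3.3 of Beliakov and Kohler (2005), with the search for $M$ restricted to $\mathcal M_n$.

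The first theorem needs no further condition on the distribution.

**Theorem 1** *Let $\sigma^2=\mathbf EY^2$. There is an absolute constant $c_1$ such that*

$$\mathbf E\Big\{L_n(\hat M_n)-\min_{M\in\mathcal M_n}L_n(M)\Big\}\le c_1\beta(\beta+\sigma)\frac{\ell_n^{1/3}}{n^{1/6}}+2\mathbf E\{Y^21_{\{|Y|>\beta\}}\}.\tag{3}$$

*Assume in addition that $\rho$ is bounded, that each of the numbers $1,2,4,\dots$ belongs to $\mathcal M_n$ for all large $n$, and that $\beta=\beta_n$ satisfies*

$$\beta_n\to\infty,\qquad \beta_n^{12}\ell_n^2/n\to0\qquad(n\to\infty).$$

*Then $\mathbf E\int|m_n-m|^2d\mu\to0$ for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$.*

Replacing $\rho$ by $\min\{\rho,1\}$ gives a universally consistent estimate on every separable metric space. Such estimates are known to exist, see Györfi and Weiss (2021). The point here is that leave-one-out cross-validation produces one.

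For the sharp result we keep $\beta$ fixed. Let $I(Y)$ be the smallest interval containing $Y$ and $[-\beta,\beta]$. We assume that $Y$ has a conditional density $g(y|x)$ such that, for some constant $K$ and $\mu$-almost all $x$,

$$\mathbf E\{(1+|Y|)1_{\{y\in I(Y)\}}\,|\,X=x\}\le K\,g(y|x)\quad\text{for almost all }y\in\mathbb R.\tag{N}$$

This bounds the density from below on $[-\beta,\beta]$ and compares it with the tails elsewhere. By the usual bound on Mills' ratio, (N) holds if $Y$ given $X=x$ is normal, with bounded mean and with variance bounded away from zero and infinity. It also holds if $Y$ lies in a bounded interval containing $[-\beta,\beta]$ on which $g$ is bounded away from zero.

Set

$$Q_n(M)=CV_n(M)-\frac1n\sum_{i=1}^n|Y_i-m(X_i)|^2-L_n(M).$$

The middle term does not depend on $M$.

**Theorem 2** *Assume (N) and let $0<\epsilon<1$. Then*

$$\mathbf E\sup_{M\in\mathcal M_n}\big(|Q_n(M)|-\epsilon L_n(M)\big)_+\le c_2\Big(\frac{\log n}{n}\Big)^{2/3}\tag{4}$$

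*and*

$$\mathbf E\Big(L_n(\hat M_n)-(1+\epsilon)\inf_{M\in\mathcal M_n}L_n(M)\Big)_+\le c_2\Big(\frac{\log n}{n}\Big)^{2/3},\tag{5}$$

*where $c_2$ depends only on $\epsilon$, $\beta$ and $K$.*

The comparison in (5) is with the best parameter for the observed sample of full size $n$. In particular,

$$\frac{L_n(\hat M_n)}{\inf_{M\in\mathcal M_n}L_n(M)}\to1\quad\text{in probability}$$

whenever $(n/\log n)^{2/3}\inf_ML_n(M)\to\infty$ in probability.

For Hoelder continuous $m$ with exponent $p\le1$ on a compact subset of $\mathbb R^d$, Theorem 2 of Beliakov and Kohler (2005) gives the rates

$$n^{-2p/(2p+1)}\quad(d=1),\qquad(\log n)^{3/d}\,n^{-p(d+2)/(d(2p+d))}\quad(d>1)$$

for a choice of $M$ which depends on the unknown smoothness. Under their assumptions and (N), cross-validation over $[1/n,n]$ attains all these rates, with an extra factor $(\log n)^{2/3}$ only when $d=p=1$. Any better rate for another deterministic sequence in $\mathcal M_n$ is inherited in the same way, down to the remainder.

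Theorem 2 is a case of a general result. Let $f_{D,\theta}$, $\theta\in\Theta$, be measurable estimates with values in $[-\beta,\beta]$ which do not depend on the order of the observations. Define $L_n(\theta)$, $CV_n(\theta)$ and $Q_n(\theta)$ as above. We assume that the suprema over $\Theta$ are measurable and that $CV_n$ has a measurable minimizer $\hat\theta_n$. Consider the following conditions.

**(A1)** If $D$ and $D'$ differ only in their responses, then $|f_{D,\theta}(x)-f_{D',\theta}(x)|\le\max_i|y_i-y_i'|$.

**(A2)** For all $D,\theta,x_0,x$ there is $y_0\in[-\beta,\beta]$ such that adding $(x_0,y_0)$ to $D$ leaves $f_{D,\theta}(x)$ unchanged.

**(A3)** For each $\eta\in(0,1]$ there is a set $\Theta_\eta\subset\Theta$ with at most $\Gamma n^{1/4}/\eta$ elements such that every $\theta$ has a $\theta'\in\Theta_\eta$ with $\sup_{D,x}|f_{D,\theta}(x)-f_{D,\theta'}(x)|\le\eta$.

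Condition (A2) is a weak form of the leave-one-out lemma of Craven and Wahba (1979), since $y_0$ may depend on $x$.

**Theorem 3** *Assume (N) and (A1)–(A3). Then (4) and (5) hold with $\Theta$ and $\hat\theta_n$ in place of $\mathcal M_n$ and $\hat M_n$, and with a constant depending only on $\epsilon,\beta,K$ and $\Gamma$.*

For splitting the sample with polynomially many candidates and bounded responses, the corresponding remainder is of order $\log n/n$ (Theorem 7.1 in Györfi et al. (2002)). The next theorem shows that leave-one-out cannot achieve this.

**Theorem 4** *Let $\beta=1$ and let $Y$ be uniform on $[-1,1]$ and independent of $X$, so that (N) holds with $K=3$. There is $c_3>0$ such that the following holds for all large $n$.*

*a) There are a distribution of $X$ and a finite family satisfying (A1)–(A3) with $\Gamma=2$ for which*

$$\min_\theta L_n(\theta)=0\quad\text{and}\quad\mathbf EL_n(\hat\theta_n)\ge c_3(\log n/n)^{2/3}.$$

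*b) There are a finite metric space, a distribution of $X$ and a two-point set $\mathcal M_n$ for which the Lipschitz estimate satisfies*

$$\mathbf E\min_ML_n(M)\le1/n\quad\text{and}\quad\mathbf EL_n(\hat M_n)\ge c_3n^{-4/5}.$$

**Remark 1.** Theorem 3 fails without a condition on the noise. Let $\mathcal X$ be one point and let $Y=\pm1$ with equal probabilities. The three estimates $0$ and $\pm\min\{1,\min_j|y_j|\}\prod_j\operatorname{sign}(y_j)$ satisfy (A1)–(A3) with $\beta=1$. One of the last two has $CV_n=0$ and $L_n=1$. Parity is a familiar source of such examples, cf. Kearns and Ron (1999). Theorem 1 therefore has to use more about the Lipschitz estimate than (A1)–(A3).

**Remark 2.** If $Y$ is bounded, e.g. binary, adding independent standard normal variables to the responses preserves $m$ and produces (N). Theorem 2 then applies to the estimate computed from the perturbed responses.

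# 3 Properties and computation of the estimate

The interpolant $\mathcal I_M[t](x)$ is nondecreasing in $t$ and commutes with the addition of constants. Hence it is nonexpansive in $t$ for the maximum norm. It also satisfies $\mathcal I_{\lambda M}[\lambda t]=\lambda\mathcal I_M[t]$ for $\lambda>0$. Finally, its values lie in $[\min_it_i,\max_it_i]$ (Proposition 2 of Beliakov and Kohler (2005)). To see this, insert the optimal index of one extremum in (2) into the other.

## 3.1 Fixed Lipschitz constant

Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, and apply it to vectors componentwise. Then

$$t,t'\in\mathcal P_M\quad\Longrightarrow\quad t+\varphi(t'-t)\in\mathcal P_M,\quad t'-\varphi(t'-t)\in\mathcal P_M.\tag{6}$$

Indeed, for both vectors the difference of components $i$ and $j$ is a convex combination of $t_i-t_j$ and $t_i'-t_j'$. The use of (6) to obtain contraction properties is classical, see Bénilan and Crandall (1991).

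It is convenient first to replace the bound $\beta$ by a penalty. For $\kappa\ge0$ the *penalized fit* $t$ minimizes

$$\sum_i(s_i-y_i)^2+\kappa\sum_i(s_i-T_\beta s_i)^2$$

over $\mathcal P_M$. Put $B(u)=u+\kappa(u-T_\beta u)$ and call $R=y-B(t)$ the vector of residuals. The penalized fit is characterized by

$$\langle R,s-t\rangle\le0\quad\text{for all }s\in\mathcal P_M.\tag{7}$$

As $\kappa\to\infty$ it converges to (1). Indeed, comparison with the solution of (1) shows that the penalized fits are bounded and that every limit point is feasible and optimal for (1).

**Proposition 1** *The penalized fit has the following properties.*

*a) If $y_i'\le y_i+a$ for all $i$, where $a\ge0$, then $t_i'\le t_i+a$ for all $i$.*

*b) $\sum_iR_i=0$ and $\sum_iR_i^2\le\sum_iy_i^2$.*

*c) Let $t^+$ and $R^+$ be the fit and the residuals after an observation $(x_0,y_0)$ has been added. Then*

$$\sum_{i\ge1}|R_i^+-R_i|\le|R_0^+|,$$

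*and $t_i^+-t_i$ lies between $0$ and $R_0^+$ for all $i\ge1$.*

**Proof.** Let $w=t'-t$. From (6) and (7),

$$\langle B(t')-B(t),\varphi(w)\rangle\le\langle y'-y,\varphi(w)\rangle.\tag{8}$$

Take $\varphi(u)=(u-a)_+$. If $w_i>a$, then $B(t_i')-B(t_i)\ge w_i>y_i'-y_i$. So (8) proves a). Taking $\varphi=T_\eta$, dividing by $\eta$ and letting $\eta\to0$ gives

$$\sum_i|B(t_i')-B(t_i)|\le\sum_i|y_i'-y_i|.\tag{9}$$

The set $\mathcal P_M$ is invariant under the addition of constants, so $\sum_iR_i=0$. By (6), applied to $0$ and $t$, it contains $t-B(t)/(1+\kappa)$. Hence $\langle R,B(t)\rangle\ge0$, and b) follows from $y=R+B(t)$.

For c), put $s=\mathcal I_M[t](x_0)$. The vector $(s,t)$ is feasible for the enlarged data set, and by (7) it is the fit when the new response equals $B(s)$. Suppose that $y_0\ge B(s)$. By a), $t_0^+\ge s$ and $t_i^+\ge t_i$. Then (9) gives

$$\sum_{i\ge1}\big(B(t_i^+)-B(t_i)\big)\le y_0-B(t_0^+)=R_0^+ .$$

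Each summand equals $|R_i^+-R_i|$ and is at least $t_i^+-t_i$. The case $y_0\le B(s)$ is symmetric. $\square$

**Proposition 2** *The estimates $f_{D,M}$ satisfy (A1) and (A2).*

**Proof.** Proposition 1 a) passes to the limit $\kappa\to\infty$, which gives (A1).

By continuity in $y_0$ and by symmetry, (A2) follows once we show that adding $(x_0,\beta)$ does not decrease the estimate at $x$. Adding the response $\mathcal I_M[t](x_0)\le\beta$ at $x_0$ does not change the old fitted values. So after adding $(x_0,\beta)$ we have $t_i^+\ge t_i$ for $i\ge1$. Optimality in the new coordinate gives

$$t_0^+=\min\Big\{\beta,\ \min_{i\ge1}\big(t_i^++M\rho(x_0,x_i)\big)\Big\}.\tag{10}$$

The maximum in (2) does not decrease. Neither does the minimum, if the new minimum is attained at some $i\ge1$. By (10) and the triangle inequality this is the case when $t_0^+<\beta$. In the remaining case $t_0^+=\beta$ and the minimum is attained at $i=0$. The new estimate at $x$ is then at least

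$$\tfrac12(\beta+M\rho(x,x_0))+\tfrac12(\beta-M\rho(x_0,x))=\beta.\qquad\square$$

## 3.2 Varying Lipschitz constant

**Proposition 3** *For $M,M'>0$ and all $D$ and $x$,*

$$|f_{D,M'}(x)-f_{D,M}(x)|\le2\beta\,|\log(M'/M)|.$$

**Proof.** Let $M'=\lambda M$ with $\lambda>1$, and put $a=\beta(1-1/\lambda)$. Let $t$ and $\lambda s$ solve (1) for $M$ and $M'$, respectively, and let $v=(s-t-a)_+$.

By (6), $t+v$ and $s-v$ belong to $\mathcal P_M$. The components of $t+v=\max\{t,s-a\}$ lie in $[-\beta,\beta]$, and those of $s-v=\min\{s,t+a\}$ lie in $[-\beta/\lambda,\beta/\lambda]$. Optimality of $t$ and $\lambda s$ therefore gives

$$\langle y-t,v\rangle\le0\le\langle y-\lambda s,v\rangle .$$

Since $\lambda s-t\ge s-t-a$, we get $\langle v,v\rangle\le\langle\lambda s-t,v\rangle\le0$. Thus $s\le t+a$, and symmetrically $s\ge t-a$. Finally,

$$|\lambda\mathcal I_M[s]-\mathcal I_M[t]|\le(\lambda-1)\beta/\lambda+a=2a\le2\beta\log\lambda.\qquad\square$$

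Dividing $[-\ell_n,\ell_n]$ into intervals of length $\eta/(2\beta)$ now shows that (A3) holds with $\Gamma=2+8\beta$.

Proposition 3 also shows how to deal with the nonconvex function $CV_n$ in practice. Let $\mathcal M_n$ be a geometric grid in $[1/n,n]$ with ratio $\exp(n^{-1/3})$. The smallest error on this grid is at most $1+\epsilon$ times the smallest error on the interval, plus $8\beta^2n^{-2/3}/\epsilon$. So exhaustive search, which requires $O(n^{4/3}\log n)$ quadratic programs, achieves (5) relative to the whole interval.

# 4 Estimation under monotonicity conditions

Beliakov and Kohler (2005) also construct an estimate on $\mathbb R^d$ which is increasing in a given set $\mathcal V$ of variables. Its fitted values are defined by (1) with

$$\rho(x,x')=\|(x-x')_{\mathcal V+}\|,$$

where the components in $\mathcal V$ are replaced by their positive parts. This function satisfies the triangle inequality but is not symmetric. In (2), the minimum is truncated from above at $\max_it_i$, and the maximum is truncated from below at $\min_it_i$.

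**Proposition 4** *Inequalities (3), (4) and (5) hold for this estimate too, whether or not $m$ is monotone.*

**Proof.** The truncated interpolant is a feasible extension of $t$ and has the properties listed at the beginning of Section 3. Apart from these properties, symmetry was used in Section 3 only in the last step of Proposition 2. There, if $t_0^+=\beta$ and the minimum is attained at $i=0$, the truncated minimum equals $\beta$ and so has not decreased.

The proofs of (3)–(5) use one further fact: the interpolant is a function of at most four extrema over the observations. This holds in both cases. $\square$

# 5 Proofs

We begin with the second moment bound of Rogers and Wagner (1978) and Devroye and Wagner (1979). For a bounded function $\phi(D,z)$ which is symmetric in the observations of $D$, write $P\phi(D)=\int\phi(D,z)\,\mathbf P_{(X,Y)}(dz)$.

**Lemma 1** *Let $G_i=\phi(\mathcal D_n^i,Z_i)-P\phi(\mathcal D_n^i)$. Then*

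$$\mathbf E\Big|\frac1n\sum_{i=1}^nG_i\Big|^2\le\frac1n\mathbf E\,\phi(\mathcal D_{n-1},Z_n)^2+\mathbf E|\phi(\mathcal D_{n-1},Z_n)-\phi(\mathcal D_{n-2},Z_n)|^2 .$$

**Proof.** The first term bounds the contribution of the squares. Define $G_1'$ and $G_2'$ like $G_1$ and $G_2$, but with both $Z_1$ and $Z_2$ removed from the first argument of $\phi$. The variable $G_1'$ does not depend on $Z_2$, whereas $G_2$ and $G_2'$ integrate to zero over $Z_2$. The same holds with the indices exchanged. Hence $\mathbf EG_1G_2=\mathbf E(G_1-G_1')(G_2-G_2')$, and the Cauchy–Schwarz inequality completes the proof. $\square$

The next lemma shows that the Lipschitz estimate is stable on average, for every metric, distribution and $M$.

**Lemma 2** *For all $k\ge1$, $M\ge0$ and $x\in\mathcal X$,*

$$\mathbf E|f_{\mathcal D_{k+1},M}(x)-f_{\mathcal D_k,M}(x)|^2\le16\beta(\beta+\sigma)/\sqrt k .$$

**Proof.** Let $F_k=T_\beta\mathcal I_M[t](x)$, where $t$ is the penalized fit to $\mathcal D_k$, and put $\Delta=F_{k+1}-F_k$. By bounded convergence it suffices to bound $\mathbf E\Delta^2$ uniformly in $\kappa$.

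Let $R$ be the residual of $Z_{k+1}$ in $\mathcal D_{k+1}$. By exchangeability and Proposition 1 b), $\mathbf ER^2\le\sigma^2$. Let $A$ be the event that $k+1$ is the only optimal index in one of the extrema defining $F_{k+1}$. By exchangeability, $\mathbf P(A)\le4/k$.

Outside $A$, the value $F_{k+1}$ can be computed from the first $k$ fitted values. Proposition 1 c) then shows that $\Delta$ lies between $0$ and $R$, so that $\Delta^2\le R\Delta$. On $A$ we have $\Delta^2-R\Delta\le4\beta^2+2\beta|R|$. Consequently

$$\mathbf E\Delta^2\le\mathbf E\{R\Delta\}+16\beta^2/k+4\beta\sigma/\sqrt k.\tag{11}$$

Since $F_{k+1}$ is symmetric in the observations and the residuals sum to zero, $\mathbf E\{RF_{k+1}\}=0$. Hence

$$\mathbf E\{R\Delta\}\le\beta(\mathbf E\bar R^2)^{1/2},\qquad\text{where }\bar R=\mathbf E\{R|\mathcal D_k\}.$$

Let $R'$ be the residual of $Z_{k+2}$ in the data set $(\mathcal D_k,Z_{k+2})$. Then $\mathbf E\bar R^2=\mathbf E\{RR'\}$. Let $S$ and $S'$ be the residuals of $Z_{k+1}$ and $Z_{k+2}$ in $\mathcal D_{k+2}$. Exchangeable variables with sum zero have nonpositive covariance, so $\mathbf E\{SS'\}\le0$.

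When $Z_{k+2}$ is added to $\mathcal D_{k+1}$, the absolute changes of the $k+1$ old residuals sum to at most $|S'|$. By exchangeability,

$$\mathbf E|S-R|^2\le\mathbf E\{|S-R||S'|\}\le\sigma^2/(k+1).$$

The same holds with primed and unprimed letters exchanged. Expanding

$$RR'=(S-(S-R))(S'-(S'-R'))$$

gives $\mathbf E\bar R^2\le3\sigma^2/k$. The assertion follows from (11). $\square$

**Proof of Theorem 1.** Set $\phi_M(D,(x,y))=f_{D,M}(x)^2-2f_{D,M}(x)T_\beta y$ and

$$W(M)=\frac1n\sum_i\phi_M(\mathcal D_n^i,Z_i)-P\phi_M(\mathcal D_n).$$

Without the truncation of $y$, the variable $W(M)$ would differ from $CV_n(M)-L_n(M)$ by a term not depending on $M$. So the left-hand side of (3) is at most

$$2\mathbf E\sup_M|W(M)|+8\beta\,\mathbf E(|Y|-\beta)_+ .$$

The second term is at most $2\mathbf E\{Y^21_{\{|Y|>\beta\}}\}$.

The function $\phi_M$ is bounded by $3\beta^2$ and is $4\beta$-Lipschitz in the value of the estimate. We apply Lemma 1, and use Lemma 2 both for its last term and for $P\phi_M(\mathcal D_n^i)-P\phi_M(\mathcal D_n)$. With absolute constants $c$ this gives

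$$\mathbf EW(M)^2\le c\beta^2(\beta+\sigma)^2n^{-1/2}.$$

Let $h=\ell_n^{1/3}n^{-1/6}$. Choose at most $2+2\ell_n/h$ points of $\mathcal M_n$, including $0$ if $0\in\mathcal M_n$, which approximate all its positive elements to within $h$ on the logarithmic scale. By Proposition 3,

$$\mathbf E\sup_M|W(M)|\le16\beta^2h+c\,(\ell_n/h)^{1/2}\beta(\beta+\sigma)n^{-1/4}.$$

This proves (3). Under the additional assumptions the right-hand side of (3) tends to zero.

Bounded Lipschitz functions are dense in $L_2(\mu)$. It therefore remains to show, for fixed $M=2^j$ and every bounded $M$-Lipschitz function $f_0$, that

$$\limsup_{n\to\infty}\mathbf EL_n(M)\le\int|f_0-m|^2d\mu.\tag{12}$$

Let $\bar Y_n$ be the mean response. The fitted values cannot all exceed $|\bar Y_n|$, since a small downward shift would improve the fit. Likewise they cannot all be less than $-|\bar Y_n|$. Thus

$$\|f_{\mathcal D_n,M}\|_\infty\le|\bar Y_n|+M\operatorname{diam}\mathcal X.\tag{13}$$

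Consider the functions $f(x)^2-2yf(x)$, where $f$ is $M$-Lipschitz and bounded by $|\mathbf EY|+1+M\operatorname{diam}\mathcal X$. For each $\eta>0$, finitely many balls of radius $\eta$ cover a set $C$ with $\mathbf E\{(1+|Y|)1_{\{X\notin C\}}\}\le\eta$. Discretizing the values of $f$ at their centers gives finitely many $L_1$ brackets of size $O(\eta)$. So this class satisfies the uniform strong law of large numbers.

For large $n$, the empirical risk of $f_{\mathcal D_n,M}$ is at most that of $f_0$. It follows that $\limsup_nL_n(M)\le\int|f_0-m|^2d\mu$ almost surely. By (13) the variables $L_n(M)$ are uniformly integrable, which gives (12). $\square$

In Lemmas 3–6 we assume (N) and (A1)–(A3). The letter $c$ denotes constants depending only on $\epsilon,\beta,K,\Gamma$.

For $y\ge0$, condition (N) gives $\mathbf P\{Y>y|X=x\}\le Kg(y|x)$, and similarly for the lower tail. Integrating these differential inequalities yields

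$$\mathbf P\{|Y|>y\,|\,X=x\}\le2e^{-y/K}.\tag{14}$$

In particular $|f_{D,\theta}-m|\le\beta_1:=\beta+2K$. Put

$$e_i(\theta)=f_{\mathcal D_n^i,\theta}(X_i)-m(X_i),\qquad\hat L_n(\theta)=\frac1n\sum_ie_i(\theta)^2,\qquad\xi_i=Y_i-m(X_i).$$

Then

$$Q_n(\theta)=\hat L_n(\theta)-L_n(\theta)-\frac2n\sum_i\xi_ie_i(\theta).\tag{15}$$

We first compare $\hat L_n$ with $L_n$. For this we need a relative form of stability.

**Lemma 3** *Fix $\theta$ and $\eta,\Lambda>0$. Define*

$$\psi_D(x)=\exp\big(-\Lambda(\eta-|f_{D,\theta}(x)-m(x)|)_+\big),\qquad q_D=\int\psi_D\,d\mu,$$

$$\delta_j(D)=\min\Big\{1,\ \frac1{q_D}\int|\psi_D-\psi_{D^j}|\,d\mu\Big\}.$$

*Then $\mathbf E\delta_j(\mathcal D_k)\le2K\Lambda/k$ for $k\ge2$.*

**Proof.** Write $D=\mathcal D_k$. Let $\partial_j$ be the derivative with respect to the $j$-th response, set to zero where it does not exist. By (A1), $\log\psi_D(x)$ is $\Lambda$-Lipschitz in the responses for the maximum norm. By Rademacher's theorem, $\sum_j|\partial_j\psi_D(x)|\le\Lambda\psi_D(x)$ for Lebesgue almost all response vectors.

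Since the responses have conditional densities, the variables

$$w_j(D)=\frac1{q_D}\int|\partial_j\psi_D|\,d\mu$$

have sum at most $\Lambda$ almost surely. By symmetry, $\mathbf Ew_j(D)\le\Lambda/k$.

Let $D(y)$ be $D$ with $Y_j$ replaced by $y$, and put

$$V=\int_{I(Y_j)}w_j(D(y))\,dy.$$

The integrand does not depend on $Y_j$. Integrating over $Y_j$ first and using (N), we get $\mathbf EV\le K\mathbf Ew_j(D)\le K\Lambda/k$.

The derivative of $\log q_{D(y)}$ is bounded in absolute value by $w_j(D(y))$. Hence $q_{D(y)}\le e^Vq_D$ on $I(Y_j)$. By (A2), for each $x$ there is $y\in[-\beta,\beta]$ with $\psi_{D^j}(x)=\psi_{D(y)}(x)$. Therefore

$$\int|\psi_D-\psi_{D^j}|\,d\mu\le\int_{I(Y_j)}\int|\partial_j\psi_{D(y)}|\,d\mu\,dy\le Ve^Vq_D .$$

It remains to note that $\min\{1,Ve^V\}\le2V$. $\square$

**Lemma 4** *For $0<\epsilon<1$,*

$$\mathbf E\sup_\theta\big(|\hat L_n(\theta)-L_n(\theta)|-\epsilon L_n(\theta)\big)_+\le c\,n^{-3/4}(\log n)^3 .$$

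**Proof.** It suffices to treat $\epsilon\le1/10$ and to obtain an absolute multiple of $\epsilon$ on the left-hand side.

In the first part of the proof we fix $\theta$ and $0<\eta\le\beta_1$. Use the notation of Lemma 3 with $\Lambda=\log n/(\epsilon\eta)$, and put

$$q=q_{\mathcal D_n},\qquad\hat q=\frac1n\sum_i\psi_{\mathcal D_n^i}(X_i).$$

We claim that

$$\mathbf E(|\hat q-q|-\epsilon q)_+\le c\,\frac{(\log n)^2}{n\eta}.\tag{16}$$

Since $n^{-1/\epsilon}\le q\le1$, we have $u/2<q\le u$ for one of the at most $c\log n$ numbers $u=2^{-j}$ in $[n^{-1/\epsilon},1]$. For each such $u$ set

$$\phi_D=\psi_D\min\{1,2u/q_D\}.$$

Then $0\le\phi_D\le1$ and $\int\phi_D\,d\mu\le2u$. With $a=\max\{q_D,2u\}$ and $a'=\max\{q_{D^j},2u\}$ we have

$$\phi_D-\phi_{D^j}=\frac{2u}a(\psi_D-\psi_{D^j})+\frac{2u(a'-a)}{aa'}\psi_{D^j}.$$

Each term on the right has $L_1(\mu)$ norm at most $(2u/q_D)\int|\psi_D-\psi_{D^j}|d\mu$. Together with the trivial bound $4u$, this gives $\int|\phi_D-\phi_{D^j}|d\mu\le4u\,\delta_j(D)$. By Lemmas 1 and 3, the variable

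$$U_u=\frac1n\sum_i\Big(\phi_{\mathcal D_n^i}(X_i)-\int\phi_{\mathcal D_n^i}\,d\mu\Big)$$

satisfies $\mathbf EU_u^2\le cu\Lambda/n$.

Suppose that $u/2<q\le u$. If $\phi_{\mathcal D_n^i}\ne\psi_{\mathcal D_n^i}$, then $q_{\mathcal D_n^i}>2q$, and so $\delta_i(\mathcal D_n)=1$. Also

$$\Big|\int\phi_{\mathcal D_n^i}d\mu-q\Big|\le|q_{\mathcal D_n^i}-q|\le\delta_i(\mathcal D_n).$$

Hence $|\hat q-q|\le|U_u|+\frac2n\sum_i\delta_i(\mathcal D_n)$. Using $(z-b)_+\le z^2/(4b)$ with $b=\epsilon u/2$, we obtain in all cases

$$(|\hat q-q|-\epsilon q)_+\le\frac2n\sum_i\delta_i(\mathcal D_n)+\sum_u\frac{U_u^2}{2\epsilon u}.$$

Taking expectations proves (16).

In the second part we integrate over $\eta$. Take the net from (A3) whose resolution is the largest power of two not exceeding $\min\{1,\epsilon\eta\}$. Let $W_\eta$ be $2/n$ plus the maximum of $(|\hat q-q|-\epsilon q)_+$ over this net. By (16),

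$$\mathbf EW_\eta\le c\,n^{-3/4}(\log n)^2\eta^{-2}.$$

For arbitrary $\theta$ let

$$S(z)=\mu\{|f_{\mathcal D_n,\theta}-m|>z\},\qquad\hat S(z)=\frac1n\#\{i:|e_i(\theta)|>z\}.$$

The function $\psi_D$ belonging to an approximating point of the net equals one where $|f_{D,\theta}-m|>(1+\epsilon)\eta$. It is at most $1/n$ where $|f_{D,\theta}-m|\le(1-2\epsilon)\eta$. It follows that

$$\hat S((1+\epsilon)\eta)\le(1+\epsilon)S((1-2\epsilon)\eta)+W_\eta,$$

$$(1-\epsilon)S((1+\epsilon)\eta)\le\hat S((1-2\epsilon)\eta)+W_\eta .$$

Multiply by $2\eta$ and integrate over $[n^{-1/2},\beta_1]$. With $W=1/n+\int_{[n^{-1/2},\beta_1]}2\eta W_\eta\,d\eta$ this gives

$$\frac{\hat L_n(\theta)}{(1+\epsilon)^2}\le\frac{(1+\epsilon)L_n(\theta)}{(1-2\epsilon)^2}+W,\qquad\frac{(1-\epsilon)L_n(\theta)}{(1+\epsilon)^2}\le\frac{\hat L_n(\theta)}{(1-2\epsilon)^2}+W .$$

The variable $W$ does not depend on $\theta$, and $\mathbf EW\le cn^{-3/4}(\log n)^3$. $\square$

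The last sum in (15) is not a martingale, because $e_i$ depends on all responses other than $Y_i$. The next lemma gives a substitute for the exponential martingale, at the price of moving each response slightly. The coordinatewise construction is of Knothe–Rosenblatt type, as in Talagrand (1996).

Condition on $X_1,\dots,X_n$. Write $\mathbf Y=(Y_1,\dots,Y_n)$, $G=K\log n$, $K_1=K(1+2K)$ and

$$\zeta_i=\zeta_i(Y_i)=T_GY_i-\mathbf E\{T_GY_i|X_i\}.$$

**Lemma 5** *Let $0<s_0\le1/(4G)$. For each $i$ let $a_i:\mathbb R^n\to[-s_0,s_0]$ be a measurable function which does not depend on its $i$-th argument. Then there are random vectors $\mathbf Y^{(1)},\dots,\mathbf Y^{(n)}$ with $\|\mathbf Y^{(i)}-\mathbf Y\|_\infty\le2K_1s_0$ almost surely such that*

$$\mathbf E\Big\{\prod_{i=1}^n\big(1+\zeta_i\,a_i(\mathbf Y^{(i)})\big)\,\Big|\,X_1,\dots,X_n\Big\}=1 .$$

**Proof.** All expectations in this proof are conditional on the $X_i$. Consider first one coordinate, with distribution $P$, density $g$ and distribution function $F$. The function

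$$h(y)=\mathbf E\{\zeta_i1_{\{Y_i>y\}}\}=-\mathbf E\{\zeta_i1_{\{Y_i\le y\}}\}$$

is nonnegative. By (14), $|\zeta_i|\le|Y_i|+2K$. So (N), applied to the first expression for $y\ge0$ and to the second for $y<0$, gives $h\le K_1g$ almost everywhere.

For $|s|\le s_0$, the probability measure $P_s=(1+s\zeta_i)P$ has distribution function $F_s=F-sh$. Let $J$ be an interval of length $2K_1|s|$ with endpoint $y$. Since $|\zeta_i|\le2G$, we have $h\ge h(y)-2GP(J)$ on $J$. Therefore

$$P(J)\ge2|s|\big(h(y)-2GP(J)\big)\ge2|s|h(y)-P(J).$$

Thus $P(J)\ge|s|h(y)$, which implies

$$F(y-2K_1|s|)\le F_s(y)\le F(y+2K_1|s|).$$

By (N), $F$ is continuous and strictly increasing on $\{0<F<1\}$. Hence $\tau_{i,s}=F^{-1}\circ F_s$ maps $P_s$ to $P$ and moves almost every point by at most $2K_1|s|$.

Let $\Phi_i:\mathbb R^n\to\mathbb R^n$ replace $y_i$ by $\tau_{i,a_i(y)}(y_i)$. As $a_i$ does not depend on $y_i$, integration over this coordinate gives

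$$\mathbf E\{(1+\zeta_i(Y_i)a_i(\mathbf Y))H(\Phi_i\mathbf Y)\}=\mathbf EH(\mathbf Y)\tag{17}$$

for every measurable $H\ge0$.

Put $\mathbf Y^{(1)}=\mathbf Y$ and $\mathbf Y^{(i+1)}=\Phi_i\mathbf Y^{(i)}$. Each coordinate is moved only once, and the $i$-th coordinate of $\mathbf Y^{(i)}$ is still $Y_i$. Define $H_{n+1}=1$ and

$$H_i(y)=(1+\zeta_i(y_i)a_i(y))H_{i+1}(\Phi_iy).$$

The product in the lemma is $H_1(\mathbf Y)$, and (17) shows that $\mathbf EH_i(\mathbf Y)=\mathbf EH_{i+1}(\mathbf Y)$ for all $i$. $\square$

**Lemma 6** *For $0<\epsilon<1$,*

$$\mathbf E\sup_\theta\Big(\Big|\frac1n\sum_i\xi_ie_i(\theta)\Big|-\epsilon\hat L_n(\theta)\Big)_+\le c\Big(\frac{\log n}n\Big)^{2/3}.$$

**Proof.** We may assume that $n$ exceeds a constant $c$. By (14), $\mathbf E|\xi_i-\zeta_i|\le4K/n$. So, at a cost of $c/n$, we may replace $\xi_i$ by $\zeta_i$ and $\Theta$ by $\Theta_{1/n}$.

Fix $\theta$ and condition on the $X_i$. Then $e_i=e_i(\mathbf Y)$ is 1-Lipschitz for the maximum norm and does not depend on $Y_i$. Let

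$$r=(\log n/n)^{1/3},\qquad\eta_k=2^kr,\qquad\lambda_k=2^{k/2}r,$$

where $k$ runs from zero to the first index with $\eta_k\ge\beta_1$. Put $h_0=T_{\eta_0}$ and $h_k=T_{\eta_k}-T_{\eta_{k-1}}$ for $k\ge1$. Then $e_i=\sum_kh_k(e_i)$. Each $h_k$ is 1-Lipschitz and bounded by $\eta_k$, and for $k\ge1$ it vanishes on $[-\eta_k/2,\eta_k/2]$.

Since $\lambda_k\le c\sqrt r$, for large $n$ we have $\lambda_k\eta_k\le1/(4G)$ and $2K_1\lambda_k\le1/4$. Apply Lemma 5 with $a_i=\lambda_kh_k(e_i)$, and write $s_i=a_i(\mathbf Y^{(i)})$. Then

$$|e_i(\mathbf Y^{(i)})-e_i(\mathbf Y)|\le2K_1\lambda_k\eta_k\le\eta_k/4 .$$

Let $\chi_{i0}=1$, and for $k\ge1$ let $\chi_{ik}$ be the indicator of $|e_i(\mathbf Y)|>\eta_k/4$. If $\chi_{ik}=0$, both $s_i$ and $h_k(e_i)$ vanish. Hence

$$|s_i-\lambda_kh_k(e_i)|\le2K_1\lambda_k^2\eta_k\chi_{ik},\qquad|s_i|\le\lambda_k\eta_k\chi_{ik}.$$

By Markov's inequality, $\sum_i\log(1+\zeta_is_i)\le4\log n$ outside an event of probability $n^{-4}$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ and dividing by $\lambda_k$, we get

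$$\sum_i\zeta_ih_k(e_i)\le\frac{4\log n}{\lambda_k}+c\,\lambda_k\eta_k\sum_i\chi_{ik}(1+\zeta_i^2).\tag{18}$$

The same bound for the negative of the left-hand side follows from Lemma 5 with $-a_i$.

We sum (18) over $k$. The sums are geometric:

$$\sum_k\frac1{\lambda_k}\le\frac4r,\qquad\sum_k\lambda_k\eta_k\chi_{ik}\le r^2+c\,r^{1/2}|e_i|^{3/2}.$$

By Young's inequality, any constant multiple of $r^{1/2}|e_i|^{3/2}(1+\zeta_i^2)$ is at most $\epsilon e_i^2+cr^2(1+\zeta_i^2)^4$. Since $\log n/(nr)=r^2$, we obtain

$$\Big|\frac1n\sum_i\zeta_ie_i\Big|\le\epsilon\hat L_n(\theta)+\frac{cr^2}n\sum_i(1+\zeta_i^2)^4 .$$

This holds for all $\theta\in\Theta_{1/n}$ outside an event of probability at most $cn^{5/4-4}\log n$. On that event the left-hand side is at most $2G\beta_1$. By (14), $\mathbf E(1+\zeta_i^2)^4\le c$, and the lemma follows. $\square$

**Proof of Theorems 2 and 3.** Apply Lemmas 4 and 6 with $\epsilon/5$ in place of $\epsilon$. Together with (15) they give (4).

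Let $W$ be the supremum in (4). Since $CV_n(\hat\theta_n)\le CV_n(\theta)$,

$$(1-\epsilon)L_n(\hat\theta_n)\le(1+\epsilon)L_n(\theta)+2W\quad\text{for all }\theta .$$

Using this with $\epsilon/3$ in place of $\epsilon$ gives (5), which proves Theorem 3. Theorem 2 follows from Propositions 2 and 3. $\square$

**Proof of Theorem 4.** Here $m=0$. Below, $a>0$ is a small fixed number, $n$ is large, and $c,c'$ denote positive absolute constants.

a) Let $\delta=a(\log n/n)^{1/3}$, $\nu=\lfloor\frac14\log_2n\rfloor$ and $N=\nu\lceil n\delta/\nu\rceil$, so that $N/(n\delta)\to1$. Let $X$ be uniform on $N$ points, divided into $\nu$ groups of equal size. Put

$$v_D(x)=\min\Big\{\delta,\min_{j:x_j=x}|y_j|\Big\}\prod_{j:x_j=x}\operatorname{sign}(y_j).$$

For $\theta\in\{0\}\cup\{-1,1\}^\nu$ let $f_{D,\theta}=\theta_lv_D$ on group $l$.

Condition (A1) is clear if no response at $x$ changes its sign. If $y_j$ does, then

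$$|v_D(x)|+|v_{D'}(x)|\le|y_j|+|y_j'|=|y_j-y_j'|.$$

Condition (A2) holds with $y_0=1$, and (A3) holds because there are at most $2n^{1/4}$ parameters.

Let $s_x$ be the product of the signs of the responses at $x$. Put

$$b_x=\sum_{i:X_i=x}|Y_i|\,|v_{\mathcal D_n^i}(x)|,\qquad W_l=\sum_{x\text{ in group }l}s_xb_x,\qquad W=\sum_l|W_l| .$$

Then $\sum_iY_ie_i(\theta)=\sum_l\theta_lW_l$, and hence

$$n\Big(\min_{\theta\ne0}CV_n(\theta)-CV_n(0)\Big)\le n\delta^2-2W .$$

The variable $b_x$ is at most $\delta$ times the number of observations at $x$, so $\mathbf Eb_x^2\le c$. Moreover

$$\mathbf Eb_x\ge\frac{n\delta}{2N}\Big(1-\frac\delta N\Big)^{n-1}\ge c'.$$

Given all $X_i$ and $|Y_i|$, the signs $s_x$ at occupied points are independent and symmetric. Khintchine's inequality and the Cauchy–Schwarz inequality give $\mathbf EW\ge c'\sqrt{N\nu}$ and $\mathbf EW^2\le cN\nu$. By the Paley–Zygmund inequality,

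$$W\ge c'a^{1/2}n^{1/3}(\log n)^{2/3}$$

with probability at least $c'$. As $n\delta^2=a^2n^{1/3}(\log n)^{2/3}$, for small $a$ this event implies $\hat\theta_n\ne0$.

For $\theta\ne0$, the error $L_n(\theta)$ is at least $\delta^2$ times the proportion of points having no response of modulus less than $\delta$. This proportion has mean tending to $1/e$. Its variance is at most $1/N$, because the indicators are negatively correlated. Since $L_n(0)=0$, part a) follows.

b) Let $\delta=an^{-2/5}$, $N=\lfloor n\delta/16\rfloor$ and $\mathcal M_n=\{0,\delta\}$. Let $\mathcal X=\{0,1,\dots,N\}$ be the star with center $0$ and edges of length one. Give mass $1/2$ to the center and mass $1/(2N)$ to each leaf.

Let $k_x$ be the number of observations at $x$ and $S_x$ the sum of their responses. With probability tending to one,

$$k_0-1\ge n/3\qquad\text{and}\qquad4\le(k_x-1)\delta\le16\quad\text{for all leaves }x.$$

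We condition on such a design.

The bound $\beta=1$ is inactive by Proposition 1 a). For $M=\delta$, let $t_0$ be the fitted value at the center. The fitted value at a leaf $x$ is $t_0+T_\delta(S_x/k_x-t_0)$. Since the residuals sum to zero, $t_0$ is the zero of

$$H(s)=ns+\sum_{x\ge1}T_{k_x\delta}(S_x-k_xs)-\sum_iY_i .$$

This function has slope at least $n/3$, and $\mathbf EH(0)^2\le cn$. Hence $t_0=O_P(n^{-1/2})$. Deleting one observation changes $H$ by at most $5$ on $[-1,1]$, and so changes $t_0$ by at most $15/n$. Consequently

$$\sum_ie_i(\delta)^2\le2n\delta^2+O_P(1),\qquad\sum_iY_ie_i(\delta)=\sum_{x\ge1}V_x(t_0)+O_P(1),$$

where

$$V_x(s)=\sum_{i:X_i=x}Y_i\,T_\delta\Big(\frac{S_x-Y_i}{k_x-1}-s\Big).$$

For fixed $s$ the variables $V_x(s)$ are independent and centered, and so are their derivatives $V_x'(s)$. By the local central limit theorem, the density of $S_x$ is at most $c\sqrt\delta$ everywhere and at least $c'\sqrt\delta$ on $[-1,1]$.

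We have $|V_x'(s)|\le17/\delta$, and $V_x'(s)=0$ unless $|S_x-(k_x-1)s|\le17$. Thus

$$\mathbf E\Big|\sum_xV_x'(s)\Big|\le c(N\delta^{-3/2})^{1/2}\le cn^{1/2}\delta^{-1/4}.$$

Integration over intervals of length $O(n^{-1/2})$ around zero gives

$$\sum_x\big(V_x(t_0)-V_x(0)\big)=O_P(n^{1/10}).$$

Next, $|V_x(0)|\le17$. If $|S_x|\le1$, no truncation occurs in $V_x(0)$, and

$$V_x(0)=\frac1{k_x-1}\Big(S_x^2-\sum_{i:X_i=x}Y_i^2\Big).$$

By Hoeffding's inequality this is at most $-1/4$, except on an event of probability at most $e^{-c'/\delta}$. So $\sum_xV_x(0)$ has variance at least $c'N\sqrt\delta$, which tends to infinity. By the central limit theorem, it exceeds $c'a^{3/4}n^{1/5}$ with probability at least $0.15$.

For $M=0$ the estimate is the mean response. Hence $\mathbf EL_n(0)=1/(3n)$ and $nCV_n(0)=\sum_iY_i^2+O_P(1)$. Since $n\delta^2=a^2n^{1/5}$, for small $a$ we get $CV_n(\delta)<CV_n(0)$ with probability at least $0.1$.

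Finally, $t_0=o_P(\delta)$ and $\mathbf P\{|S_x|/k_x<2\delta\}\le c\sqrt\delta$. So $L_n(\delta)\ge\delta^2/4$ with probability tending to one, and part b) follows. $\square$

# 6 Conclusion

We have analyzed Lipschitz least squares with its constant chosen by leave-one-out cross-validation. The estimate is universally consistent on bounded separable metric spaces. Under condition (N) it competes with the best Lipschitz constant for the given sample, up to a factor $1+\epsilon$ and a remainder of order $(\log n/n)^{2/3}$, for every design. The same inequality holds for monotone Lipschitz estimates and for every family satisfying (A1)–(A3), and for this class of families the remainder is optimal.

For the Lipschitz estimate alone we have not determined the exact exponent of the remainder, which lies between $2/3$ and $4/5$. Without (N) we have proved only the slower bound (3). Additive Lipschitz estimates are not covered, since the argument for (6) does not apply to them.
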